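# Computing Box-Constrained Poisson Controls Pointwise in High Dimensions: A Sharp Threshold in the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson equation can be solved pointwise without the curse of dimensionality. We show that the corresponding statement for its box-constrained optimal control problem depends on the penalty parameter $\alpha$. For domains of width at most one and data bounded by one, the transition occurs at an explicit value $\alpha_c\approx6.09\times10^{-4}$.

For $\alpha>\alpha_c$, each value of the optimal control can be computed to accuracy $\epsilon$ from polynomially many data values in $1/\epsilon$, independently of the dimension $d$. On boxes, data given by polynomial-size ReLU networks yield controls with polynomial-size uniform approximations.

For $\alpha<\alpha_c$, we consider long boxes with the constraint $0\le m\le1$. Computing one control value to constant accuracy requires exponentially many point values of a Lipschitz target. An exponentially accurate linear surrogate can give a control that is wrong by a constant at that point. The network statement fails unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The case $\alpha=\alpha_c$ is left open.

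## Introduction

Optimal control problems governed by partial differential equations (PDEs) are expensive because the state equation must be solved repeatedly. On a mesh, the cost of each solve also grows exponentially with the spatial dimension.

Hwang et al. (2022) proposed to learn the solution operator first (Phase 1) and then optimize through the learned surrogate (Phase 2). Their motivating example is source control of the Poisson equation, with optional pointwise bounds on the control. Without these bounds, they estimate the $L^2$ error of the control by the operator error of the surrogate. They close by suggesting that deep learning may relieve the exponential dependence on the dimension.

There are good reasons to expect this for their example. The state and adjoint equations are Poisson equations, which Monte Carlo methods and neural networks solve uniformly at polynomial cost. The objective is strongly convex, and its condition number is bounded independently of the dimension.

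We show that these facts do not suffice for pointwise accuracy, and we locate the transition. Throughout, the domain has width at most one and the data are bounded by one. There are four contributions.

**An explicit threshold.** The critical penalty is $\alpha_c=\rho^2/\pi^4$, where $\rho\approx0.2436$ is the largest growth rate of an oscillator whose stiffness varies in $[0,1]$.

**The connection between the two phases.** For $\alpha>\alpha_c$, the operator error of a linear surrogate bounds the uniform control error with a dimension-free constant. For $\alpha<\alpha_c$, any such constant grows exponentially on a sequence of long boxes.

**An unconditional curse of dimensionality.** On these boxes and for $\alpha<\alpha_c$, every randomized algorithm needs exponentially many point values of the target to compute one control value. This holds even with the exact solution operator, so no amount of training in Phase 1 helps. For $\alpha>\alpha_c$, the number of values needed does not depend on $d$.

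**The size of networks.** For data given by small networks on boxes, the same threshold decides whether the control always has small uniform network approximations. The negative direction assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## Related work

**Deep learning and high-dimensional PDEs.** Grohs and Herrmann (2022) constructed polynomial-size networks for the Poisson equation. Beznea et al. (2022) obtained uniform approximations by combining concentration with a fine auxiliary grid. Multilevel Picard iteration (E et al. 2021) treats semilinear equations and can be converted into networks (Hutzenthaler et al. 2020).

The closest positive result is that of Beck, Gonon, and Jentzen (2020). It covers scalar elliptic equations whose Lipschitz constant is smaller than the killing rate. Applied directly to our problem, that contraction argument requires $\alpha>\pi^{-4}\approx16.8\,\alpha_c$. We use the sampling and network techniques of these papers with a different contraction, which reaches the optimal range.

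**PDE-constrained control.** Maximum-norm estimates for discretized controls are known in low dimension (Meyer and Rösch 2005). Yao et al. (2025) bound Hilbert-norm errors of surrogate-based optimization by errors in the surrogate and its derivative. Song et al. (2026) learn the map from the data to the box-constrained control. We know of no earlier result that gives a threshold in the penalty for pointwise tractability.

**Maximum principles and switched systems.** Invariant convex sets for weakly coupled systems go back to Weinberger (1975). Higher-order elliptic operators can lose $L^p$ boundedness in high dimension (Davies 1997). Our analysis of the oscillator follows the most-destabilizing-trajectory method of absolute stability theory (Margaliot and Langholz 2003), with a norm of the type introduced by Rota and Strang (1960). The new point is that this planar problem determines the complexity of the control problem from both sides.

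## Methodology

Let $\Omega$ be a bounded open subset of the slab $\Sigma=(0,1)\times\mathbb R^{d-1}$. The data are a target $g$ and bounds $m_a\le m_b$. All three are Borel functions bounded by one in absolute value. We consider
$$
\min_{m_a\le m\le m_b}\ \frac12\int_\Omega(u-g)^2\,dx+\frac\alpha2\int_\Omega m^2\,dx
\quad\text{subject to}\quad-\Delta u=m,\quad u|_{\partial\Omega}=0. \tag{1}
$$
Write $u=Sm$, and let $P$ be the pointwise projection onto $[m_a,m_b]$. The unique minimizer satisfies (Tröltzsch 2010)
$$
m^*=P(v^*/\alpha),\qquad v^*=S(g-Sm^*). \tag{2}
$$
For bounded $f$ we use the representative $Sf(x)=\mathbb E_x\int_0^\tau f(B_t)\,dt$. Here $B$ is Brownian motion with generator $\Delta$, and $\tau$ is its exit time from $\Omega$. Thus (2) defines $m^*$ at every point. Comparison with $x_1(1-x_1)/2$ gives $\|S\|_{\infty\to\infty}\le1/8$.

A *surrogate* is a bounded linear operator $S_h$ on $L^2(\Omega)$. We write $m_h^*$ for the minimizer obtained with $u=S_hm$. We measure the surrogate error by
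$$
\|S-S_h\|_*=\max\{\|S-S_h\|_{\infty\to\infty},\ \|S-S_h^\dagger\|_{\infty\to\infty}\},
$$
where $\dagger$ denotes the adjoint. By duality and interpolation, this dominates the operator error on every $L^q$.

A *network* is a feed-forward ReLU network with weights and biases in $[-2,2]$. Its *size* is the number of nonzero parameters. Multiplication by $2^j$ costs size $O(j)$, so exponentially large weights can be simulated at polynomial cost.

### The threshold

Let $\rho$ be the positive solution of
$$
\tfrac12\log(1+\rho^{-2})=1+\rho\left(\tfrac\pi2+\arctan\rho\right). \tag{3}
$$
It exists and is unique because the left side decreases from $\infty$ to $0$ and the right side increases. Set
$$
\lambda=\pi^2,\qquad\omega=\alpha^{-1/2},\qquad\alpha_c=\rho^2/\pi^4.
$$
Then $\alpha>\alpha_c$ is equivalent to $\rho\omega<\lambda$.

The following heuristic explains this condition. Where two targets agree, the difference of their adjoint states solves $\Delta^2v+\omega^2\chi v=0$ with $0\le\chi\le1$. The coefficient $\chi$ records where the constraints are inactive.

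On functions $\sin(\pi x_1)F(t)$, with $t=T-|y|^2/(2n)$ and $y\in\mathbb R^n$, the operator $-\Delta$ is close to $\lambda+\partial_t$ for large $n$. The equation becomes an oscillator with damping rate $\lambda$ and stiffness $\omega^2\chi(t)$. Alternating active and inactive shells can drive it into parametric resonance exactly when $\rho\omega>\lambda$.

### Above the threshold: dimension-free control

**Theorem 1.** *Let $\alpha>\alpha_c$. There is $C=C(\alpha)$ such that the following hold for every $d$, every $\Omega$ and data as above, and every $\epsilon\in(0,\frac12]$.*

*(a) If $\|S-S_h\|_*\le\epsilon$, then $\|m^*-m_h^*\|_\infty\le C\epsilon$.*

*(b) A randomized algorithm computes $m^*(x)$, at any given $x\in\Omega$, with root-mean-square error at most $\epsilon$ from at most $\epsilon^{-C}$ point values of the data. On an axis-parallel box it uses at most $d\epsilon^{-C}$ elementary real operations and scalar random draws.*

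*(c) Suppose that $\Omega\subset[-2^d,2^d]^d$ is an axis-parallel box with sides of length at least one, and that the data are networks of size at most $K\ge1$. Then a network of size at most $(dK/\epsilon)^C$ approximates $m^*$ uniformly within $\epsilon$.*

The proof uses the fact that the state and adjoint equations contain the same Laplacian. The pair therefore obeys a maximum principle in any norm on $\mathbb R^2$. A norm adapted to the oscillator turns (2) into a contraction, which we evaluate by multilevel sampling. Details are in Appendices A and B.

### Below the threshold: the curse of dimensionality

Let $\Omega_d=(0,1)\times(-d^2,d^2)^{d-1}$, with center $x_0$, and take the constant bounds $m_a=0$ and $m_b=1$. Let $\mathcal G_d$ be the class of $1$-Lipschitz targets with $|g|\le1$.

**Theorem 2.** *Let $0<\alpha<\alpha_c$. There is $c=c(\alpha)>0$ such that the following hold on $\Omega_d$ for all large $d$.*

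*(a) There are $g\in\mathcal G_d$ and a surrogate with $\|S-S_h\|_*\le e^{-cd}$ for which $m^*$ and $m_h^*$ are continuous and $|m^*(x_0)-m_h^*(x_0)|\ge c$.*

*(b) Suppose that an adaptive randomized algorithm reads the target through point values. If it returns $m^*(x_0)$ within $c$ with probability at least $2/3$ for every $g\in\mathcal G_d$, then it uses at least $e^{cd}$ values in the worst case.*

*(c) There are targets $g_d$ with $|g_d|\le1$, given by networks of size polynomial in $d$, with the following property. If their optimal controls have uniform approximations within $c$ by networks of polynomial size, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

We construct a target whose active set consists of order $d$ concentric shells. These shells amplify an exponentially small disturbance outside them to a constant at the center. The disturbance can be a surrogate error, a bump hidden in one of exponentially many positions, or a satisfying assignment of a Boolean formula. The complete proof is in Appendix C.

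The constraints are essential for (b). Without them, spectral calculus gives
$$
m^*(x)=\alpha^{-1}\,\mathbb E_x\int_0^\tau\cos(\omega t)\,g(B_t)\,dt,
$$
and plain Monte Carlo works for every $\alpha$.

We use long boxes so that $\|S\|_{2\to2}$ stays of order one. On the unit cube this norm tends to zero, and we claim no lower bound there.

## Conclusion

For box-constrained Poisson control on domains of width at most one, pointwise stability and pointwise sampling cost change at the same explicit penalty $\alpha_c$. Uniform network approximation on boxes changes there too, provided that $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The penalty $10^{-6}$ used by Hwang et al. (2022) lies far below this value.

The lower bounds are worst-case and asymptotic in $d$. They do not concern mean-square error or low-dimensional experiments. We have not optimized the exponents, and the critical case $\alpha=\alpha_c$ remains open.

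## References

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Beck, C.; Gonon, L.; and Jentzen, A. 2020. Overcoming the curse of dimensionality in the numerical approximation of high-dimensional semilinear elliptic partial differential equations. arXiv:2003.00596.

Beznea, L.; Cîmpean, I.; Lupaşcu-Stamate, O.; Popescu, I.; and Zarnescu, A. 2022. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.

Davies, E. B. 1997. Limits on $L^p$ regularity of self-adjoint elliptic operators. *J. Differential Equations* 135.

E, W.; Hutzenthaler, M.; Jentzen, A.; and Kruse, T. 2021. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.* 2.

Grohs, P.; and Herrmann, L. 2022. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. *IMA J. Numer. Anal.* 42.

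Hutzenthaler, M.; Jentzen, A.; Kruse, T.; and Nguyen, T. A. 2020. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. *Partial Differ. Equ. Appl.* 1.

Hwang, R.; Lee, J. Y.; Shin, J. Y.; and Hwang, H. J. 2022. Solving PDE-constrained control problems using operator learning. *AAAI*. arXiv:2111.04941.

Margaliot, M.; and Langholz, G. 2003. Necessary and sufficient conditions for absolute stability: the case of second-order systems. *IEEE Trans. Circuits Syst. I* 50.

Meyer, C.; and Rösch, A. 2005. $L^\infty$-estimates for approximated optimal control problems. *SIAM J. Control Optim.* 44.

Rota, G.-C.; and Strang, G. 1960. A note on the joint spectral radius. *Indag. Math.* 22.

Song, Y.; Yuan, X.; Yue, H.; and Zeng, T. 2026. Learning to control: the iUzawa-Net for nonsmooth optimal control of linear PDEs. arXiv:2602.12273.

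Tröltzsch, F. 2010. *Optimal Control of Partial Differential Equations*. American Mathematical Society.

Valiant, L. G.; and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Weinberger, H. F. 1975. Invariant sets for weakly coupled parabolic and elliptic systems. *Rend. Mat.* 8.

Yao, B.; Luo, D.; Cao, L.; Kovachki, N.; O'Leary-Roseberry, T.; and Ghattas, O. 2025. Derivative-informed Fourier neural operator: universal approximation and applications to PDE-constrained optimization. arXiv:2512.14086.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## Appendix A. The switched oscillator

In the appendices, $C$ and $c$ are positive constants that depend only on $\alpha$ and may change from line to line. Put
$$
A_\chi=\begin{pmatrix}0&1\\-\chi&0\end{pmatrix}.
$$

**Lemma 1.** *There is a norm $N$ on $\mathbb R^2$ such that*
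$$
N((I+\delta A_\chi)\xi)\le(1+\rho\delta+C\delta^2)N(\xi)\qquad\text{for all }\chi,\delta\in[0,1].
$$

*Proof.* Define
$$
\Psi(s)=\int_\rho^s\frac{r-\rho}{\mathbf 1_{r<\rho}+r^2}\,dr.
$$
As $s\to+\infty$, the difference $\Psi(s)-\log|s|$ tends to $-\log\rho-1$. As $s\to-\infty$, it tends to $-\frac12\log(1+\rho^2)+\rho(\frac\pi2+\arctan\rho)$. These limits agree by (3). Hence $\Phi(q,q')=|q|e^{\Psi(q'/q)}$ extends to a continuous $1$-homogeneous function on $\mathbb R^2$ that is positive off the origin.

Let $q\not\equiv0$ solve $q''=-\chi(t)q$ with piecewise constant $\chi\in[0,1]$. Away from the isolated zeros of $q$, the ratio $s=q'/q$ satisfies $s'=-\chi-s^2$. Therefore
$$
(\log\Phi)'=s-(s-\rho)\frac{\chi+s^2}{\mathbf 1_{s<\rho}+s^2}\le\rho,
$$
because the fraction is at least one for $s\ge\rho$ and at most one for $s<\rho$. Thus $\xi=(q,q')$ satisfies $|\xi(t)|\le Ce^{\rho t}|\xi(0)|$.

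Let $N(\xi(0))$ be the supremum of $e^{-\rho t}|\xi(t)|$ over all $t\ge0$ and all such $\chi$. This is a norm. Concatenating switching functions gives $N(e^{\delta A_\chi}\xi)\le e^{\rho\delta}N(\xi)$ for constant $\chi$. Taylor expansion finishes the proof. ∎

The next lemma gives a smooth profile with nearly extremal growth.

**Lemma 2.** *Let $\alpha<\alpha_c$. There are $\gamma,p>0$, $c_1\in(0,\frac14]$ and $w\in C^6(\mathbb R)$ such that, with $f=-(\lambda+\partial_t)^2w$:*

1. *$w(t)=-e^{-\lambda t}$ for $t\le0$, and $w(t+p)=-e^{\gamma p}w(t)$ for $t\ge p$.*
2. *$\pm(w-\alpha f)\ge2c_1e^{\gamma t}$ wherever $\pm f>0$, and $f>0$ somewhere in $[p,\infty)$.*
3. *On bounded intervals, $w$ consists of finitely many exponential polynomials, with complex exponents allowed.*

*Proof.* Define a $C^1$ function $q_0$ as follows. It equals $1$ for $t\le0$ and $\cos t$ on $[0,\frac\pi2-\delta]$. It continues affinely through zero until $q_0'/q_0=\rho$. It then solves $q_0''=-q_0$ until $q_0'=0$. This happens at time $p_0$ with value $-Q$, where
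$$
p_0=\tfrac\pi2-\delta+\tan\delta+\rho^{-1}+\arctan\rho,\qquad Q=\cos\delta\,\sqrt{1+\rho^{-2}}.
$$
Extend by $q_0(t+p_0)=-Qq_0(t)$ for $t\ge0$.

By (3), $p_0^{-1}\log Q\to\rho$ as $\delta\to0$. Since $\rho\omega>\lambda$, we can fix $\delta>0$ and $\omega_1<\omega$ so that
$$
p=p_0/\omega_1,\qquad\gamma=p^{-1}\log Q-\lambda>0.
$$

Let $q$ be the convolution of $q_0(\omega_1\,\cdot)$ with a $C^6$ piecewise polynomial probability density on $[0,\delta']$. Set $w=-e^{-\lambda t}q$. For $\delta'\le p$, properties 1 and 3 hold, and $f=e^{-\lambda t}q''$.

The zeros of $q_0$ lie at a fixed positive distance from the support of $q_0''$. Take $\delta'$ small and suppose that $q''(t)\ne0$. On the convolution window, $q_0(\omega_1\,\cdot)$ then has one sign and modulus at least $ce^{(\lambda+\gamma)t}$. Hence $|w(t)|\ge ce^{\gamma t}$ and $0<f(t)/w(t)\le\omega_1^2$. As $\alpha\omega_1^2<1$, the inequality in property 2 follows.

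Finally, $q$ is not affine on $[p,\infty)$, so property 1 shows that $f$ takes both signs there. ∎

## Appendix B. Proof of Theorem 1

### A contraction in the maximum norm

Fix $\lambda'\in(\rho\omega,\pi^2)$ and put $\phi(x)=\cos(\sqrt{\lambda'}(x_1-\frac12))$. On $\Sigma$ we have $c\le\phi\le1$ and $-\Delta\phi=\lambda'\phi$.

Let $R=\mu(\mu-\Delta)^{-1}$ with Dirichlet conditions on $\Omega$. This operator is positive. Stopping the martingale $e^{\lambda't}\phi(B_t)$ at $\tau$ gives $R\phi\le\frac\mu{\mu+\lambda'}\phi$.

By (2) and the identity $S=R(S+\mu^{-1})$, the pair $\xi^*=(\omega v^*,-Sm^*)$ is a fixed point of
$$
\mathcal T\xi=R[F(\cdot,\xi(\cdot))],\qquad
F(x,\xi)=\xi+\mu^{-1}\big(\omega(g(x)+\xi_2),\,-P_x(\omega\xi_1)\big).
$$
The projection $P_x$ is nondecreasing and $1$-Lipschitz. Hence
$$
F(x,\xi)-F(x,\xi')=(I+\tfrac\omega\mu A_\chi)(\xi-\xi')
$$
for some $\chi\in[0,1]$.

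For a possibly random field, set $\|\xi\|=\sup_x\phi(x)^{-1}(\mathbb E\,N(\xi(x))^2)^{1/2}$. Lemma 1 and Jensen's inequality give, for $\mu\ge\omega$,
$$
\|\mathbb E\,\mathcal T\xi-\xi^*\|\le\theta\|\xi-\xi^*\|,\qquad
\theta=\frac{\mu+\rho\omega+C\omega^2/\mu}{\mu+\lambda'}. \tag{4}
$$
Fix $\mu$, depending only on $\alpha$, so large that $\theta<1$.

### Part (a)

We have $m_h^*=P(v_h/\alpha)$ almost everywhere, with $v_h=S_h^\dagger(g-S_hm_h^*)$. Put $v=S(g-Sm_h^*)$. Then $\|v_h-v\|_\infty\le2\epsilon$, so
$$
\|m_h^*-P(v/\alpha)\|_\infty\le2\epsilon/\alpha.
$$
Consequently $\xi=(\omega v,-Sm_h^*)$ satisfies $\|\xi-\mathcal T\xi\|\le C\epsilon$. By (4), $\|\xi-\xi^*\|\le C\epsilon/(1-\theta)$. Thus $\|v-v^*\|_\infty\le C\epsilon$, which proves (a).

### Part (b)

Let $\sigma$ be an independent exponential time of rate $\mu$. Then $Rf(x)=\mathbb E[Wf(X)]$ with $X=B_\sigma$ and $W=\mathbf 1_{\sigma<\tau}$. Terms with $W=0$ are omitted.

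On a box we use the method of images instead. Let $Z$ be $\sqrt{2\sigma}$ times a standard Gaussian vector. Fold $x+Z$ into the box by reflections to obtain $X$, and let $W=\pm1$ according to the parity of the number of reflections.

Set $\xi^{(0)}=0$. For an integer $M$, define
$$
\xi^{(j)}(x)=\operatorname{Av}_{M^j}\big[WF(X,0)\big]
+\sum_{l=1}^{j-1}\operatorname{Av}_{M^{j-l}}\Big[W\big(F(X,\xi^{(l)}(X))-F(X,\xi^{(l-1)}(X))\big)\Big].
$$
Here $\operatorname{Av}_r$ averages $r$ independent copies, and every recursive call uses fresh randomness. The expectations telescope to $\mathbb E\,\xi^{(j)}=\mathbb E\,\mathcal T\xi^{(j-1)}$.

Let $e_j=\|\xi^{(j)}-\xi^*\|$. Conditioning on $(W,X)$ shows that a summand of level $l\ge1$ has root-mean-square size at most $C(e_l+e_{l-1})$. We bound the bias by (4) and the fluctuation by independence. For some $L=L(\alpha)\ge e_0$, this gives
$$
e_j\le\theta e_{j-1}+LM^{-j/2}+L\sum_{l=1}^{j-1}M^{(l-j)/2}(e_l+e_{l-1}).
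$$

Put $\vartheta=(1+\theta)/2$ and $z=1/(\vartheta\sqrt M)$. Choose $M$ so large that $z<1$ and
$$
\theta/\vartheta+z+3Lz/(1-z)\le1.
$$
Induction then gives $e_j\le L\vartheta^j$.

The number $n_j$ of sampled points satisfies $n_0=0$ and
$$
n_j\le M^j+\sum_{l=1}^{j-1}M^{j-l}(1+n_l+n_{l-1}),
$$
so $n_j\le(4M)^j$. We take $j=O(\log(1/\epsilon))$ and return $P_x(\omega\xi_1^{(j)}(x))$. On a box, each sampled point costs $O(d)$ operations. This proves (b).

### Part (c)

Freeze the random vectors $Z$ and reduce each coordinate modulo twice the corresponding side length. Each coordinate of the folding map is then continuous and piecewise linear with at most two kinks. Its contribution to $W$ is a sign function with at most two jumps. Replace each jump by a ramp of width $\delta$.

All values of the fields in the recursion are bounded by $C^j$. Multiplication by a sign can be implemented exactly, since
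$$
Wy=|y+YW|-Y\qquad\text{for }W=\pm1,\ |y|\le Y.
$$
We obtain a random network that agrees with the algorithm unless some sampled coordinate meets a ramp.

Each $Z_i$ has density $\frac{\sqrt\mu}2e^{-\sqrt\mu|z|}$, and the sides have length at least one. A given coordinate therefore meets a ramp with probability at most $C\delta$. Take $\delta=\epsilon^C/d$ and apply Chebyshev's inequality. This gives a random network $\mathcal N$ of size at most $K'=(dK/\epsilon)^C$ with
$$
\mathbb P\big(|\mathcal N(x)-m^*(x)|>\epsilon/8\big)\le\tfrac14\qquad\text{for every }x\in\Omega.
$$

Every such network is $4^{K'}$-Lipschitz for the maximum norm on inputs. Put $r=4^{-K'}\epsilon/8$. For any two points, some realization is accurate at both. Hence $|m^*(x)-m^*(x')|\le3\epsilon/8$ whenever $\|x-x'\|_\infty\le r$.

Choose an $r$-net of $\Omega$ whose cardinality has polynomial logarithm. By Hoeffding's inequality and a union bound, the median of polynomially many copies of $\mathcal N$ is, with positive probability, within $\epsilon/8$ of $m^*$ on the whole net. The median has the same Lipschitz bound and is computed by polynomially many minima and maxima. Its uniform error is at most $5\epsilon/8$. ∎

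## Appendix C. Proof of Theorem 2

Here $P$ is the projection onto $[0,1]$, and $S_\Sigma$ is the Dirichlet solution operator of the slab. We call a quantity *negligible* if it is bounded by $Ce^{-cd^2}$ in absolute value.

### Passing from the slab to the box

**Lemma 3.** *Let $|g|\le1$ and $|\kappa|\le2$ on $\Sigma$. Suppose that $m=P(v/\alpha)$ and that*
$$
v-S_\Sigma(\kappa g-\kappa^2S_\Sigma m)
$$
*is negligible on $\Sigma$. Let $\bar x\in\Omega_d$ satisfy $|\bar x_i|\le d^2/2$ for $i\ge2$. Let $|\tilde g|\le1$, with $\tilde g-g$ negligible where $\|x-\bar x\|_\infty\le d^2/4$.*

*Then the optimal control $\tilde m$ on $\Omega_d$, for the operator $\kappa S$ and the target $\tilde g$, satisfies $\tilde m(\bar x)=m(\bar x)+o(1)$ as $d\to\infty$, uniformly over these choices.*

*Proof.* Put $\varpi(x)=\sum_{i\ge2}\cosh(x_i-\bar x_i)$ and $\|F\|_\varpi=\sup_{\Omega_d}|F|/\varpi$. Since $-\Delta[x_1(1-x_1)\varpi]\ge\varpi$, we have $\|SF\|_\varpi\le\frac14\|F\|_\varpi$.

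For bounded $F$, the function $S_\Sigma F-SF$ is harmonic in $\Omega_d$. It vanishes for $x_1\in\{0,1\}$ and is bounded by $\|F\|_\infty/8$ on the other faces. Comparison with the harmonic function $\cos(x_1-\frac12)\varpi$ gives
$$
\|S_\Sigma F-SF\|_\varpi\le e^{-d^2/2}\|F\|_\infty.
$$
Also $\|\tilde g-g\|_\varpi$ is negligible. Thus $\|v-V(m)\|_\varpi$ is negligible, where $V(m')=S(\kappa\tilde g-\kappa^2Sm')$.

Consider the maps
$$
\mathcal A(m')=P\Big(\frac{V(m')}\alpha\Big),\qquad
\mathcal B(m')=P\Big(\frac{m'+V(m')}{1+\alpha}\Big).
$$
The identity $m=P(v/\alpha)$ implies $m=P((m+v)/(1+\alpha))$. Hence both maps fix $\tilde m$ and move $m$ negligibly in $\|\cdot\|_\varpi$. Both are $C$-Lipschitz in that norm.

Let $J=\lceil d^{3/2}\rceil$ and $m'=\mathcal A^d\mathcal B^Jm$. A factor $C^{J+d}$ preserves negligibility, so $m'(\bar x)-m(\bar x)$ is negligible.

It remains to compare $m'$ with $\tilde m$. Since $0\le S\kappa^2S\le I$ on $L^2$, the map $\mathcal B$ contracts $L^2$ distances by $(1+\alpha)^{-1}$. Pointwise,
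$$
|\mathcal Am_1-\mathcal Am_2|\le4\alpha^{-1}S^2|m_1-m_2|.
$$
The Dirichlet heat semigroup satisfies $\|e^{r\Delta}\|_{2\to\infty}\le(4\pi r)^{-d/4}e^{-\pi^2r/2}$. Therefore
$$
\|S^{2d}\|_{2\to\infty}\le\frac1{\Gamma(2d)}\int_0^\infty r^{7d/4-1}e^{-r}\,dr\le1.
$$
It follows that $\sup|m'-\tilde m|\le(4/\alpha)^d(1+\alpha)^{-J}(2d^2)^{d/2}=o(1)$. ∎

### Construction of two resonant controls

Take $w,f,\gamma,c_1$ from Lemma 2. Let $n=\lfloor d/2\rfloor$, and let $y\in\mathbb R^n$ denote the $n$ coordinates after $x_1$.

Let $0<\eta\le\min\{1,1/(2\gamma)\}$ be a constant to be fixed in Step 2. Until then, the other constants do not depend on $\eta$. For large $d$, Lemma 2 provides $T\in[\eta n/2,\eta n]$ with $f(T)\ge ce^{\gamma T}$. Set
$$
t=T-\frac{|y|^2}{2n},\qquad D=\{t\ge0\},\qquad D'=\{t\ge-1\}.
$$
We regard functions of $t$ as functions of $y$. The ball $D$ has radius $r_0=\sqrt{2nT}$, and $D'$ has radius at most $r_0+\eta^{-1/2}$.

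Let $\mathcal L=\lambda-\Delta_y$, with inverse $G=\int_0^\infty e^{-\lambda r}e^{r\Delta_y}\,dr$ on $\mathbb R^n$. Then $S_\Sigma[\sin(\pi x_1)F(y)]=\sin(\pi x_1)GF$. For functions of $t$,
$$
\mathcal LF=(\lambda+\partial_t)F-\frac{2(T-t)}nF''. \tag{5}
$$

**Step 1: the response inside $D$.** Put $E=1+e^{\gamma t}$. By (5) and the inequality $\gamma te^{\gamma t}\ge-1$, we have
$$
\mathcal LE\ge\lambda E-2\gamma/n\ge E
$$
for large $d$. Hence $GE\le E$.

The functions $w_1=w+e^{-\lambda t}$ and $w_2=(\lambda+\partial_t)w_1$ are supported in $D$. Their second derivatives in $t$ are $O(E)$. Thus (5) gives
$$
\mathcal Lw_1=w_2+O(\eta E),\qquad\mathcal Lw_2=-f+O(\eta E).
$$
Applying $G$ yields
$$
-G^2f=w_1+O(\eta E). \tag{6}
$$

**Step 2: a source outside $D$.** Put
$$
b=\frac{\gamma T}{4\pi},\qquad\Theta(y)=\min\{1,(|y|-r_0-b)_+\}.
$$
On the ball $|y|\le r_0+b$, the radial function $G\Theta$ is annihilated by $\mathcal L$. It is therefore a positive multiple of the average of $e^{\pi e\cdot y}$ over unit vectors $e$. In particular, its radial logarithmic derivative lies in $[0,\pi]$.

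If $|y|=r_0+b$, then $\Theta(y+Z)\ge\min\{1,(Z\cdot y/|y|)_+\}$ for every $Z$. The one-dimensional marginals of the kernel of $G$ do not depend on $n$, so $G\Theta(y)\ge c$. The value $\beta$ of $G\Theta$ on $\partial D$ consequently satisfies
$$
\beta\ge ce^{-\gamma T/4}. \tag{7}
$$

Let $H=G\Theta/\beta\ge0$. Then $H\ge1$ on $D'\setminus D$ for large $d$. On $D$, the maximum principle and (5) give $H=e^{-\lambda t}+O(\eta)$.

Define
$$
\psi=-H-G^2f-\alpha f,\qquad\sigma=c_1^{-1}e^{-\gamma t}(w-\alpha f).
$$
By (6), we can now fix $\eta$ so small that
$$
\big|c_1^{-1}e^{-\gamma t}\psi-\sigma\big|\le1\ \text{ on }D,\qquad|G^2f|\le1\ \text{ off }D. \tag{8}
$$
In particular, $\psi\le0$ on $D'\setminus D$.

**Step 3: the active sets.** Choose $C^3$ piecewise polynomial cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=0$ on $(-\infty,-1]$ and $\chi_1=1$ on $[1,\infty)$. Let $\chi_2=1$ on $[-1,1]$ and $\chi_2=0$ off $(-2,2)$. Put
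$$
\ell=\chi_1(\sigma)\psi+2c_1e^{\gamma t}\chi_2(\sigma)+e^{\gamma T}\chi_1(-2t-1).
$$
The last term vanishes on $D$ and equals $e^{\gamma T}$ off $D'$. The first two vanish off $D$, where $\sigma\le-4$.

We claim that $\ell\ge\max\{0,\psi\}$ on $D'$. This is clear on $D'\setminus D$. On $D$ it follows from (8) in three cases:

- If $\sigma>1$, then $\psi>0$ and $\chi_1(\sigma)=1$.
- If $\sigma<-1$, then $\psi<0$ and $\chi_1(\sigma)=0$.
- If $|\sigma|\le1$, then $|\psi|\le2c_1e^{\gamma t}$ and $\chi_2(\sigma)=1$.

By Lemma 2, we also have $\ell=\psi$ where $f>0$, and $\ell=0$ where $f<0$.

Write $f=f_+-f_-$ and set $v_0=\alpha f_--\ell$. Since $v_0-G^2f-H=\alpha f_+-(\ell-\psi)$, we obtain
$$
\begin{aligned}
(v_0)_+&=\alpha f_-&&\text{on }\mathbb R^n,\\
(v_0-G^2f-H)_+&=\alpha f_+&&\text{on }D',\\
v_0-G^2f&\le0&&\text{off }D'.
\end{aligned} \tag{9}
$$

**Step 4: the target.** Let $g_0=\mathcal Lv_0+Gf_-$. We check that
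$$
|g_0|+|\nabla g_0|\le Ce^{\gamma T}. \tag{10}
$$
The supports of $f_+$ and $f_-$ are disjoint, so $f_\pm\in C^4$. Put $U=H+G^2f$ and $\chi=\chi_1(\sigma)$. Then $v_0-\chi U$ is a function of $t$ that is constant off $D'$. It and its first three derivatives are $O(e^{\gamma T})$. Since $|\nabla t|\le C$ on $D'$, formula (5) handles this part.

For any unit vector $e$, the operator $\partial_eG$ has norm at most $\lambda^{-1/2}$ on $L^\infty$. Hence $Gf_\pm$ and their gradients are $O(e^{\gamma T})$. Together with the exponential representation of $H$, this also bounds the directional derivatives of $U$ up to order two by $Ce^{\gamma T}$ on $D$. Finally,
$$
\mathcal L(\chi U)=\chi Gf-2\nabla\chi\cdot\nabla U-U\Delta\chi.
$$
The function $\chi$ is supported in $D$ and has three bounded $t$-derivatives, and the Hessian of $t$ is $-I/n$. This proves (10).

Set
$$
a(x_1)=c_2e^{-\gamma T}\sin(\pi x_1),\qquad g^\circ=ag_0,\qquad m_\pm=af_\pm.
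$$
Choose $c_2>0$ so small that $|g^\circ|\le\frac12$, that $g^\circ$ is $\frac12$-Lipschitz, and that $m_\pm\le1$. Then
$$
S_\Sigma(g^\circ-S_\Sigma m_-)=av_0,\qquad
S_\Sigma(g^\circ-S_\Sigma m_+)=a(v_0-G^2f). \tag{11}
$$
By the choice of $T$, we have $m_-(x_0)=0$ and $m_+(x_0)\ge c_3$ for a constant $c_3>0$.

Equations (9) and (11) show that Lemma 3 applies to $(g^\circ,m_-)$ with $\kappa=1$. Thus
$$
m^*(x_0)=o(1)\qquad\text{for the target }g^\circ. \tag{12}
$$
We take the constant $c$ of Theorem 2 to be at most $c_3/4$.

### Part (a)

For large $d$, the support of $\Theta$ lies outside $D'$. There $g_0=-\lambda e^{\gamma T}+Gf_-$ and $0\le Gf_\pm\le CE\le C$. On this support, let $\delta(y)$ be the nonnegative solution of
$$
\delta\,\big(-g_0+(2+\delta)Gf_+\big)=\Theta/\beta.
$$
Set $\delta=0$ elsewhere. By (7), $\delta\le Ce^{-3\gamma T/4}$.

The function $\kappa=1+\delta$ satisfies $\kappa g_0-\kappa^2Gf_+=g_0-Gf_+-\Theta/\beta$. Hence
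$$
S_\Sigma(\kappa g^\circ-\kappa^2S_\Sigma m_+)=a(v_0-G^2f-H).
$$
By (9) and $H\ge0$, Lemma 3 applies to $(g^\circ,m_+)$ with this $\kappa$.

The surrogate $S_h=\kappa S$ therefore gives $m_h^*(x_0)\ge c_3-o(1)$, while $\|S-S_h\|_*\le\|\delta\|_\infty/8\le e^{-cd}$. Both controls are continuous by their projection formulas. Comparison with (12) proves (a).

### Part (b)

Let $k=\lfloor\gamma T/8\rfloor$, so that $cd\le k\le d/32$. Let $z\in\mathbb R^k$ denote the next $k$ coordinates after $y$.

Let $\Lambda^0$ and $\Lambda^1$ be the $1/d$-periodic tent functions of height one supported on the first and second half of each period. For $s\in\{0,1\}^k$, put
$$
\Lambda_s(z)=\min_i\Lambda^{s_i}(z_i).
$$
The sets $\{\Lambda_s>0\}$ are disjoint. Each $\Lambda_s$ is $4d$-Lipschitz and has mean $\bar\Lambda=2^{-k}/(k+1)\ge e^{-\gamma T/4}$. Define
$$
g^s=g^\circ-\frac{a\,\Theta\,\Lambda_s}{\beta\bar\Lambda}.
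$$
The added term and its Lipschitz constant are $O(de^{-\gamma T/2})$, so $g^s\in\mathcal G_d$ for large $d$.

By (11), $S_\Sigma(g^s-S_\Sigma m_+)=a(v_0-G^2f-H_s)$, where
$$
H_s(y,z)=\frac1{\beta\bar\Lambda}\int_0^\infty e^{-\lambda r}\,(e^{r\Delta}\Theta)(y)\,(e^{r\Delta}\Lambda_s)(z)\,dr\ge0.
$$
We claim that $H_s-H$ is negligible for $y\in D'$. For $r\ge1$, Fourier expansion gives
$$
|e^{r\Delta}\Lambda_s-\bar\Lambda|\le\Big(\sum_{j\in\mathbb Z}e^{-4\pi^2d^2j^2}\Big)^k-1.
$$
For $r\le1$, we use that $D'$ is at distance at least $b/2$ from the support of $\Theta$. With $Z$ standard Gaussian in $\mathbb R^n$,
$$
e^{r\Delta}\Theta(y)\le\mathbb P(\sqrt2\,|Z|\ge b/2)\le2^{n/2}e^{-b^2/32}.
$$
Both bounds are negligible, since $b\ge cd$. As $(\beta\bar\Lambda)^{-1}\le e^{Cd}$, the claim follows.

Take $v=a(v_0-G^2f-H)$ for $y\in D'$, and $v=a(v_0-G^2f-H_s)$ otherwise. By (9), $m_+=P(v/\alpha)$. Thus Lemma 3 applies to $(g^s,m_+)$ with $\kappa=1$, and
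$$
m^*(x_0)\ge c_3-o(1)\qquad\text{for every target }g^s. \tag{13}
$$

We finish with the disjoint-bump argument of Bakhvalov (1959). Suppose that an algorithm uses at most $Q$ values, and run it on $g^\circ$. For some $s$, it queries the set $\{\Lambda_s>0\}$ with probability at most $Q2^{-k}$. Outside this event, its runs on $g^\circ$ and $g^s$ with the same random seed coincide.

By (12) and (13), no output is correct for both targets. Hence $\frac23-Q2^{-k}\le\frac13$, that is, $Q\ge2^k/3$. This proves (b).

### Part (c)

**A network for the base target.** We first show that $g_0$ has a polynomial-size network approximation with negligible error for $r=|y|\le d^3$.

By Lemma 2, the functions of $t$ used in Steps 3 and 4 are exponential polynomials on each of $O(d)$ intervals covering $[-1,T]$. They arise from finitely many formulas by shifts and by multiplication with factors of size $e^{O(d)}$.

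The radial functions $Gf_\pm$, $G^2f$ and $H$ solve equations of the form
$$
Y''+\frac{n-1}rY'-\lambda Y=-F,
$$
with sources $f_\pm$, $Gf$ and $\Theta/\beta$, respectively. Their values and first derivatives are $e^{O(d)}$. By Gronwall's inequality, each analytic piece extends to the complex disc of radius $\frac12\min\{r,1\}$ about any of its points $r>0$, with bound $e^{O(d)}$. The formulas in Step 4 give the same property for $g_0$.

We can therefore split $[e^{-d^2},d^3]$ into polynomially many intervals $[r_j,r_{j+1}]$, $j\ge1$, on each of which $g_0$ is within $e^{-d^2}$ of a Taylor polynomial of degree $O(d^2)$. The product of two numbers in $[-1,1]$ can be approximated within $\delta$ by a network of size $O(\log(1/\delta))$ (Yarotsky 2017). So these polynomials have polynomial-size approximations with negligible error.

We join the pieces using
$$
g_0(r)=g_0(r_1)+\sum_j\big[g_0(\operatorname{clip}_{[r_j,r_{j+1}]}r)-g_0(r_j)\big].
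$$
The range $r<e^{-d^2}$ is covered by (10). The same construction approximates the sine and the square root, and hence $a$, $|y|$ and $\Theta$.

**One target for all formulas.** Let $z'\in\mathbb R^k$ be another $k$ coordinates. Take a polynomial-size Boolean circuit that tests whether $s\in\{0,1\}^k$ satisfies the formula encoded by $\nu\in\{0,1\}^k$. Unused variables are required to be zero.

Implement its gates by $\min$ and $1-(\cdot)$. Feed it the inputs
$$
\nu_i=\operatorname{clip}_{[0,1]}z_i',\qquad s_i=\min\{1,2^{d^2}\Lambda^1(z_i)\},
$$
and call its output $\mathcal C\in[0,1]$. Define
$$
\Lambda(z,z')=\min\Big\{\mathcal C,\ \min_i(\Lambda^0+\Lambda^1)(z_i)\Big\}.
$$
Suppose that all $|z_i'|\ge1$. Then $\Lambda$ is within $2^{-d^2}$ of $\sum_{s\text{ satisfies }\nu}\Lambda_s$. Indeed, if the inner minimum is at least $2^{-d^2}$, all circuit inputs are Boolean and the two expressions agree. Otherwise both lie in $[0,2^{-d^2}]$.

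Let $g_d$ be a polynomial-size network, clipped to $[-1,1]$, that approximates $g^\circ-a\Theta\Lambda/(\beta\bar\Lambda)$ on $\Omega_d$ with negligible error. For a formula $\nu$, let $x_\nu$ have $x_1=\frac12$, $z_i'=(\nu_i-\frac12)d^2$, and all other coordinates zero.

Consider the region $\|x-x_\nu\|_\infty\le d^2/4$. If $\nu$ is unsatisfiable, then $g_d-g^\circ$ is negligible there. If $s$ is its only satisfying assignment, then $g_d-g^s$ is negligible there. By Lemma 3, the optimal control for $g_d$ satisfies $m^*(x_\nu)=o(1)$ in the first case and $m^*(x_\nu)\ge c_3-o(1)$ in the second.

A uniform approximation within $c\le c_3/4$ distinguishes these cases. A polynomial-size network can be evaluated at $x_\nu$ to constant accuracy by a polynomial-size Boolean circuit, after rounding its parameters to polynomially many bits. Since $k\ge cd$, we obtain polynomial-size circuits that distinguish unsatisfiable formulas from uniquely satisfiable ones.

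Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Repeat this reduction until the error probability is below the reciprocal of the number of inputs of a given length, and fix the random bits. This yields polynomial-size circuits for satisfiability, so $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎
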